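# The optimal noise penalty in the Rademacher complexity of quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise shrinks the class of functions that a quantum circuit can express. Bu, Koh, Li, Luo, and Zhang bounded the resulting loss of Rademacher complexity by one free-robustness factor per noise channel. For $n$ qubits, depth $d$, and weak depolarizing noise of strength $\epsilon$, this guarantees that a fraction $e^{-O(\epsilon nd)}$ of the complexity survives. We show that the width and the depth contribute additively to the exponent. For unital gate sets containing the Clifford gates, and any structure that connects its qubits within every fixed number of layers, a fraction $4^{-n}(1-4\epsilon)^{d+O(n\log n)}$ survives, for every sample and every observable. The base 4, the coefficient of $d$, and the order $n\log n$ are all optimal. More generally, we determine the best possible exponent up to a universal constant for every layered structure and every depolarizing strength. The lower bound extends to other single-qubit noise, and for dephasing it does not depend on the depth.

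## I. Introduction

Parametrized quantum circuits are among the most studied models in quantum machine learning, and the devices that run them are noisy. It is therefore important to know how much of the richness of a circuit family remains once noise is present. A standard measure of richness is the Rademacher complexity [1], which records how well a family correlates with random labels and controls its generalization error.

Many works bound the statistical complexity of quantum models from above (see the survey [2]). In [3], Cheng, Hsieh, and Yeh treat unknown measurements and states. In [4], Caro et al. bound the generalization error by the number of trainable gates. Noise enters the covering-number bounds of Du et al. [5], the data-dependent bounds of Khanal and Rivas [6], and recent studies of noise as a regularizer [7, 8].

Less is known about lower bounds. Building on their work on quantum resources [9, 10], Bu, Koh, Li, Luo, and Zhang proved in [11] that an additional noise channel reduces the Rademacher complexity by at most a factor $1+2\gamma$, where $\gamma$ is a free robustness. They estimated $\gamma$ through the quasiprobability decompositions of error mitigation [12, 13]. To our knowledge, this has remained the best general comparison between noisy and noiseless circuits. It decays exponentially in the number $nd$ of noise channels, and Quek et al. [14] have shown that mitigating the noise in a given circuit can indeed have a cost of this form. But the Rademacher complexity involves a supremum over circuits, and the best noisy circuit need not resemble the best noiseless one. What, then, is the true loss?

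In this paper, we show that the loss is governed by a combinatorial parameter $\tau$ of the structure: the number of wires needed to carry one Pauli operator from the input to the output. We prove that a fraction $4^{-n}(1-4\epsilon)^{\tau}$ of the complexity always survives, that $\tau=d+O(n\log n)$ for connected structures, and that these bounds are optimal. For a square brickwork circuit at constant noise, the guarantee improves from $e^{-\Theta(n^2)}$ to $e^{-\Theta(n\log n)}$. For the norm-bounded class of [11], which contains non-unital gates, we obtain a depth-independent bound that cannot in general be derived from the free robustness.

Our proofs use the Pauli-path expansion and Pauli twirling as developed by Gao and Duan [15] and Aharonov et al. [16]. Lower bounds that decay exponentially in the depth alone were known for the distance of noisy *random* circuits from the uniform distribution [17]. Here the gates, the sample, and the observable are all arbitrary.

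## II. Methods

A sample $S$ is encoded in $n$-qubit states $\rho_1,\dots,\rho_m$, which may be pure, as in [11], or mixed. Fix a Hermitian operator $H\neq0$. The Rademacher complexity of a set $\mathcal C$ of circuits is

$$
R_S(\mathcal C)=\mathbb E_\sigma\sup_{C\in\mathcal C}\big|\operatorname{Tr}[H\,C(\Delta_\sigma)]\big|,\qquad \Delta_\sigma=\frac1m\sum_{i=1}^m\sigma_i\rho_i, \tag{1}
$$

where the $\sigma_i$ are independent uniform signs.

A linear map $\Phi$ on $k$ qubits has the matrix $M^\Phi_{QP}=2^{-k}\operatorname{Tr}[Q\,\Phi(P)]$, indexed by Pauli strings. The support of a string is the set of qubits on which it is not the identity. Every channel has $M_{II}=1$ and $M_{IP}=0$ for $P\ne I$. A unital channel also has $M_{PI}=0$, and its matrix has operator norm at most 1.

A *structure* of width $n$ and depth $d$ is a sequence of $d$ layers, each a partition of $[n]$ into blocks. Blocks of size one are allowed. The *wire* $(v,t)$, for $0\le t\le d$, is qubit $v$ after $t$ layers. We assume $n,d\ge2$.

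**Definition 1** (Unital class). For each block of each layer, fix a set of unital channels on that block which contains the Clifford unitaries and is closed under composition with Pauli unitaries. The set $\mathcal C$ of circuits obtained by choosing one gate from each set is a *unital class*.

Circuits of arbitrary unitary gates form a unital class. So do Clifford circuits, and the unital circuits obeying the norm constraints of [11].

The depolarizing channel is

$$
D_\epsilon(\rho)=(1-3\epsilon)\rho+\epsilon(X\rho X+Y\rho Y+Z\rho Z),\qquad 0<\epsilon<\tfrac14 .
$$

Its matrix is $\operatorname{diag}(1,\lambda,\lambda,\lambda)$, where we write

$$
\lambda=1-4\epsilon=e^{-\eta}.
$$

Let $\mathcal C^{(k)}$ consist of the circuits of $\mathcal C$ with $D_\epsilon$ inserted on any $k$ of the $nd$ wires with $t\ge1$. The fully noisy class is $\mathcal C_\epsilon=\mathcal C^{(nd)}$.

The free robustness $\gamma(\mathcal C,\mathcal C')$ is the infimum of the $\gamma\ge0$ for which every circuit of $\mathcal C$ equals $(1+\gamma)C_1-\gamma C_2$ with $C_1,C_2\in\operatorname{Conv}(\mathcal C')$. Theorem 6 of [11] states that

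$$
R_S(\mathcal C^{(k+1)})\ge\big(1+2\gamma(\mathcal C^{(k)},\mathcal C^{(k+1)})\big)^{-1}R_S(\mathcal C^{(k)}). \tag{2}
$$

The inverse of $D_\epsilon$ is a combination of Pauli channels whose coefficients have absolute sum $(1+2\epsilon)/(1-4\epsilon)$. As in [11], iterating (2) therefore gives

$$
R_S(\mathcal C^{(k)})\ge\Big(\frac{1-4\epsilon}{1+2\epsilon}\Big)^{k}R_S(\mathcal C)\ge\lambda^{3k/2}R_S(\mathcal C). \tag{3}
$$

The last step uses $\sqrt\lambda\,(3-\lambda)\le2$.

The factor for a single step cannot be improved in general. Take Pauli gates and noise on one half of a Bell state $\rho$, with $H=(D_\epsilon^{-1}\otimes\mathrm{id})(2\rho-I)$. Every noisy circuit then has value $\pm1$, while the noiseless identity has value $(1+2\epsilon)/(1-4\epsilon)$. We therefore treat all the noise channels together, and study the best constant

$$
\kappa=\inf\big\{R_S(\mathcal C_\epsilon)/R_S(\mathcal C)\;:\;S,H\text{ with }R_S(\mathcal C)>0\big\}.
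$$

**Definition 2** (Patterns). A *segment* is a sequence of wires $(v_t,t),\dots,(v_{t'},t')$ in which $v_{s-1}$ and $v_s$ lie in the same block of layer $s$, for each $s$. A *thread* is a segment from time 0 to time $d$. A *pattern* $W$ is a union of threads, possibly empty, and $W_t$ is its set of qubits at time $t$.

Sets $A,B\subseteq[n]$ are *linked* if there is a pattern from $A$ to $B$, meaning one with $W_0=A$ and $W_d=B$. The *weight* of $W$ is $\sum_{t=1}^d|W_t|$. We let $\tau(A,B)$ be the least weight of a pattern from $A$ to $B$, and set

$$
\tau=\max_{A,B\text{ linked}}\tau(A,B).
$$

Equivalently, a set $W$ of wires is a pattern when each block of each layer $t$ meets both or neither of $W_{t-1}$ and $W_t$. This is the gate-by-gate condition on legal Pauli paths in [16]. Clearly $d\le\tau\le nd$.

Finally, a structure is *$r$-connected* if the blocks of any $r$ consecutive layers connect all the qubits. That is, only $\emptyset$ and $[n]$ are unions of blocks in each of those layers. Brickwork circuits on a line are 2-connected.

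## III. Results

### A. Upper bound

We begin with the largest signal that a noisy circuit can transmit between two Pauli strings. Exponentially many Pauli paths may contribute, but together they never exceed the best single path.

**Proposition 3.** *Let $\mathcal C$ be a unital class, with $D_\epsilon$ inserted on a set $E$ of wires. Let $P,Q$ be Pauli strings with supports $A,B$. If $A,B$ are not linked, then $M_{QP}=0$ for every such circuit. Otherwise,*

$$
\max_C|M^C_{QP}|=\lambda^{w},\qquad w=\min\{|W\cap E| : W\text{ a pattern from }A\text{ to }B\}.
$$

*Proof.* Fix the gates. Replace each noise matrix by $\operatorname{diag}(1,z,z,z)$ with $z\in\mathbb C$, and let $F(z)$ be the resulting $(Q,P)$ entry. Expand the matrix product as a sum over sequences of Pauli strings. Since the gates are unital, a term vanishes unless the supports form a pattern $W$ from $A$ to $B$. In that case it is a multiple of $z^{|W\cap E|}$.

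This proves the first claim and shows that $F(z)/z^w$ is a polynomial. For $|z|=1$, every matrix in the product has operator norm at most 1, so $|F(z)|\le1$. The maximum principle gives $|F(\lambda)|\le\lambda^w$.

For equality, label the wires of a minimizing pattern with nonidentity Paulis that agree with $P$ and $Q$ at the two ends. Label the other wires with $I$. At each block, choose a Clifford gate that maps the incoming label to the outgoing label. ∎

The following bounds limit any possible improvement of (3).

**Proposition 4.** *Every unital class satisfies*

$$
\kappa\le\lambda^\tau\qquad\text{and}\qquad\kappa\le2^{-n\tanh(\eta d/2)}. \tag{4}
$$

*If all blocks have at most two qubits, then also, with a universal constant $c$,*

$$
\kappa\le c\,nd\,(n+\ln d)\,\frac{(1+3\lambda^d)^n-1}{4^n}. \tag{5}
$$

The proof is in Appendix A.

### B. Lower bound

For the lower bound we allow more general noise. Put an arbitrary single-qubit channel $N_e$ on each wire $e=(v,t)$ with $t\ge1$, requiring only that those with $t=d$ be unital. Call the resulting class $\mathcal C_{\mathcal N}$. The noise inside the circuit need not be mixed-unitary, invertible, or compatible with $\mathcal C$ in the sense of [11].

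Let $T_e$ be the $3\times3$ submatrix of $M^{N_e}$ indexed by $X,Y,Z$. Define

$$
\lambda_e=\begin{cases}\max_{a,b}|(T_e)_{ba}|,&t<d,\\[2pt] \min_{\|y\|_\infty=1}\|T_e^{\mathsf T}y\|_\infty,&t=d,\end{cases}
\qquad
\theta(A,B)=\max_W\prod_{e\in W,\ t\ge1}\lambda_e ,
$$

where $W$ ranges over the patterns from $A$ to $B$. Let $\theta$ be the minimum of $\theta(A,B)$ over linked pairs. For depolarizing noise on all wires, $\theta=\lambda^\tau$.

**Theorem 5.** *Let $\mathcal C$ be a unital class, and let $H$ have $s_H$ nonzero Pauli coefficients. For every sample $S$,*

$$
R_S(\mathcal C_{\mathcal N})\ \ge\ \frac{\theta}{2^n\sqrt{s_H}}\,R_S(\mathcal C)\ \ge\ 4^{-n}\,\theta\,R_S(\mathcal C).
$$

The proof is in Appendix B. Only the noise on a single pattern is charged, and the next proposition shows that this pattern can be thin.

**Proposition 6.** *Every $r$-connected structure satisfies $\tau\le d+75\,rn\ln\min(n,d)$.*

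The proof is in Appendix C. It assumes nothing about geometry, periodicity, or block size. We can now state the main result.

**Theorem 7.** *Let $\mathcal C$ be a unital class and let $0<\epsilon<1/4$.*

*(a) If the structure is $r$-connected, then for every $S$ and $H$,*

$$
R_S(\mathcal C_\epsilon)\ \ge\ 4^{-n}\,(1-4\epsilon)^{\,d+75rn\ln\min(n,d)}\,R_S(\mathcal C). \tag{6}
$$

*(b) For every structure, with $\Gamma=\eta\tau+n\min(1,\eta d)$,*

$$
e^{-3\Gamma/2}\le\kappa\le e^{-\Gamma/5}.
$$

*(c) Suppose that the structure is $r$-connected with blocks of at most two qubits, that $\eta rn\le1$, and that $\eta d\ge\ln n$. Then $\kappa$ equals $4^{-n}(1-4\epsilon)^d$ up to a factor polynomial in $n$ and $d$.*

*Proof.* Part (a) combines Theorem 5 and Proposition 6.

For the lower bound in (b), first suppose $\eta d\le1$. Then (3) gives $\ln(1/\kappa)\le\frac32\eta nd\le\frac32\Gamma$. If $\eta d>1$, Theorem 5 gives $\ln(1/\kappa)\le n\ln4+\eta\tau\le\frac32\Gamma$.

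For the upper bound, concavity gives $\tanh(x/2)\ge\tanh(1/2)\min(1,x)$, and $\ln2\cdot\tanh(1/2)>1/4$. By (4), $\ln(1/\kappa)$ is thus at least $\eta\tau$ and at least $\frac n4\min(1,\eta d)$. Hence $\Gamma\le5\ln(1/\kappa)$.

In (c), inequality (6) gives $\kappa\ge n^{-75}4^{-n}\lambda^d$. Since $n\lambda^d\le1$, we have $(1+3\lambda^d)^n-1\le e^3n\lambda^d$, so (5) gives the matching upper bound. ∎

Thus the exponent in (3) has the correct order up to depth $1/\eta$. Beyond that depth, the correct order is $n+\eta\tau$ rather than $\eta nd$. Part (c) shows that neither the base 4 nor the coefficient of $d$ in (6) can be lowered.

The same argument covers every class in the chain (2). It replaces the product of $k$ robustness factors by a factor that is independent of $k$ until all but $\tau$ wires are noisy.

**Corollary 8.** *Let $\mathcal C$ be a unital class, let $0\le k\le nd$, and put $j=\max(0,\,k-nd+\tau)$. For every $S$ and $H$,*

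$$
R_S(\mathcal C^{(k)})\ge4^{-n}\lambda^{j}R_S(\mathcal C).
$$

*For some $S$ and $H$, $R_S(\mathcal C)=1$ and $R_S(\mathcal C^{(k)})\le\lambda^j$.*

*Proof.* For each $\sigma$, take the linked pair in (B1) of Appendix B, which does not depend on the noise. Choose a pattern of weight at most $\tau$ for this pair. The $k$ channels can be placed so that at most $j$ lie on it. Apply (B1) and average over $\sigma$.

Conversely, take $P,Q$ whose supports attain $\tau$, and let $m=1$, $\rho_1=2^{-n}(I+P)$, and $H=Q$. Every pattern between these supports contains at least $j$ noisy wires, however the noise is placed. Apply Proposition 3. ∎

We illustrate these results with the two noise channels considered in [11].

***Example 1*** (Depolarizing channel). In a brickwork circuit on a line, a thread moves by at most one site per layer. Every pattern with $W_d=[n]$ therefore has $|W_{d-s}|\ge n/(2s+1)$, so its weight is at least $\tau'=\max(d,\frac n2\ln d)$. Together with Proposition 6, this gives $\tau=\Theta(d+n\log d)$. Hence

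$$
\ln(1/\kappa)=\Theta\big(n\min(1,\eta d)+\eta d+\eta n\log d\big). \tag{7}
$$

For $d=n$ and fixed $\epsilon$, we get $\kappa=e^{-\Theta(n\log n)}$, whereas (3) guarantees $e^{-\Theta(n^2)}$. In particular, the logarithm in (6) is necessary.

Equation (7) remains true if only pure encodings are allowed. The second bound in (4) is proved with a pure state, and it suffices when $\eta d\le1$. When $\eta d>1$, it gives $\ln(1/\kappa)\ge n/4$. For $\rho_1=|0^n\rangle\langle0^n|$ and $H=Z^{\otimes n}$, Proposition 3 also gives $\ln(1/\kappa)\ge\eta\tau'-n\ln2$. These two bounds imply $\ln(1/\kappa)=\Omega(n+\eta\tau')$.

***Example 2*** (Dephasing channel). Let every wire carry the channel $\rho\mapsto(1-\epsilon)\rho+\epsilon Z\rho Z$, with $\epsilon<1/2$. The factor obtained in [11] is $(1-2\epsilon)^{nd}$. Here $\lambda_e=1$ for $t<d$ and $\lambda_e=1-2\epsilon$ for $t=d$. Theorem 5 gives

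$$
R_S(\mathcal C_{\mathcal N})\ge4^{-n}(1-2\epsilon)^nR_S(\mathcal C)
$$

for every structure and every depth.

It remains to consider the full class $\mathcal C_\mu$ of Corollary 9 in [11]. Its gate at block $g$ is any channel whose matrix has absolute row sums at most $\mu_g$, where $\mu_g\ge1$. This class is not unital, because it contains state preparations. These produce constant functions, which contribute to (1) at any depth.

**Proposition 9.** *Let $\mathcal C_{\mu,\epsilon}$ be $\mathcal C_\mu$ with $D_\epsilon$ on all $nd$ wires. For every structure, $S$, and $H$,*

$$
R_S(\mathcal C_{\mu,\epsilon})\ge\tfrac1{\sqrt3}\,4^{-n}\lambda^nR_S(\mathcal C_\mu).
$$

*For some $S$ and $H$, the ratio of the two complexities is at most $\lambda^n$. If all $\mu_g=1$, then $1+2\gamma(\mathcal C_\mu,\mathcal C_{\mu,\epsilon})\ge\lambda^{-d}$.*

The proof is in Appendix D. The quantity $1+2\gamma$ is submultiplicative along a chain of classes. So when all $\mu_g=1$, no robustness bound of the form (2) can yield a factor better than $\lambda^d$, even if each robustness is computed exactly.

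## IV. Concluding remarks

We have determined, up to a universal constant in the exponent, how much Rademacher complexity a unital class can lose to depolarizing noise. For connected structures, the exponent grows with the volume of the circuit only up to depth about $1/\epsilon$. At large depth the complexity is guaranteed to decay no faster than the signal on a single noisy wire, apart from a factor that depends on the width.

Two questions remain. For general structures, the first bound in (4) and the bound (5) use mixed input states, and we have not determined the optimal constant for pure encodings. For non-unital gates, it would be interesting to find the optimal loss for a centered complexity to which constant functions do not contribute, where error correction may play a role.

## Appendix A: Proof of Proposition 4

We take $m=1$ throughout, so that $R_S$ is the supremum of $|\operatorname{Tr}[H\,C(\rho_1)]|$.

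*First bound in (4).* Let $P,Q$ have supports attaining $\tau$. Both differ from $I$, since $\tau>0$. With $\rho_1=2^{-n}(I+P)$ and $H=Q$, the value of a circuit is $M_{QP}$. Proposition 3 gives $R_S(\mathcal C)=1$ and $R_S(\mathcal C_\epsilon)=\lambda^\tau$.

*Second bound in (4).* Let $|||K|||_p=(2^{-n}\operatorname{Tr}|K|^p)^{1/p}$. King's hypercontractive inequality [18, Corollary 2] states that

$$
|||D_\epsilon^{\otimes n}(K)|||_q\le|||K|||_p\qquad\text{if }1<p\le q\text{ and }\lambda^2\le\frac{p-1}{q-1}.
$$

We apply it layer by layer, as is done for the purity in [19]. Put $p_t=1+\lambda^{d-2t}$. Unital channels do not increase Schatten norms, so noisy layer $t$ is a contraction from exponent $p_{t-1}$ to exponent $p_t$.

Take $H=\rho_1=|0^n\rangle\langle0^n|$. The exponents $p_0$ and $p_d$ are conjugate, so Hölder's inequality gives, for $C\in\mathcal C_\epsilon$,

$$
0\le\operatorname{Tr}[H\,C(\rho_1)]\le2^n|||\rho_1|||_{p_0}^2=2^{-n(1-\lambda^d)/(1+\lambda^d)}=2^{-n\tanh(\eta d/2)}.
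$$

The noiseless identity circuit has value 1.

*The bound (5).* Let $N=4^n-1$, and let $\xi\in\{\pm1\}^N$ be indexed by the nonidentity strings. Take $H=\sum_P\xi_PP$ and $\rho_1=2^{-n}(I+H/N)$. The value of a circuit is $\xi^{\mathsf T}M\xi/N$, where $M$ now denotes its matrix on the nonidentity strings. The noiseless identity has value 1. We choose $\xi$ to make all noisy values small.

A noisy circuit has $M=\Lambda O_d\cdots\Lambda O_1$, where $\|O_t\|\le1$ and $\Lambda=\operatorname{diag}(\lambda^{|\operatorname{supp}P|})$. By Hölder's inequality, the trace norm of $M$ is at most

$$
\nu=\operatorname{Tr}\Lambda^d=(1+3\lambda^d)^n-1.
$$

A singular value decomposition $M=\sum_j s_ju_jv_j^{\mathsf T}$ therefore gives

$$
|\xi^{\mathsf T}M\xi|\le\sum_j\frac{s_j}2\big(\langle u_j,\xi\rangle^2+\langle v_j,\xi\rangle^2\big),\qquad\sum_js_j\le\nu .
$$

For uniform $\xi$, a unit vector $u$, and a standard Gaussian $g$,

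$$
\mathbb E\,e^{\langle u,\xi\rangle^2/4}=\mathbb E\,e^{g\langle u,\xi\rangle/\sqrt2}\le\mathbb E\,e^{g^2/4}=\sqrt2 .
$$

By convexity,

$$
\mathbb E\exp\big(|\xi^{\mathsf T}M\xi|/(4\nu)\big)\le\sqrt2. \tag{A1}
$$

Put $\delta=1/(Nnd)$. The matrices of each gate set lie in an operator-norm unit ball of dimension at most 256. Each set thus contains a $\delta$-net of size at most $(3/\delta)^{256}$. These nets generate $L\le(3/\delta)^{256nd}$ circuits. Summing (A1) over them shows that some $\xi$ satisfies $|\xi^{\mathsf T}M\xi|\le4\nu\ln(\sqrt2L)$ for all of them.

Since $\|\Lambda\|=\lambda$, rounding the gates of any circuit to the nets changes $M$ by at most $nd\,\delta\lambda^d$ in operator norm. It therefore changes $\xi^{\mathsf T}M\xi$ by at most $\lambda^d\le\nu$. Hence $\kappa\le(4\ln(\sqrt2L)+1)\,\nu/N$, which gives (5). ∎

## Appendix B: Proof of Theorem 5

Fix a Hermitian operator $\Delta$. Write $H=\sum_Qh_QQ$ and $\Delta=2^{-n}\sum_Px_PP$, so that

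$$
\operatorname{Tr}[H\,C(\Delta)]=\sum_{Q,P}h_QM^C_{QP}x_P .
$$

Let $\beta$ be the maximum of $|h_Qx_P|$ over pairs of strings with linked supports. Let $P^*,Q^*$ attain it, with supports $A,B$. This choice does not involve the noise. We prove that

$$
\sup_{C\in\mathcal C_{\mathcal N}}|\operatorname{Tr}[H\,C(\Delta)]|\ \ge\ \theta(A,B)\,\beta\ \ge\ \frac{\theta(A,B)}{2^n\sqrt{s_H}}\sup_{C\in\mathcal C}|\operatorname{Tr}[H\,C(\Delta)]|. \tag{B1}
$$

The theorem follows by taking $\Delta=\Delta_\sigma$, averaging, and using $s_H\le4^n$.

*The second inequality.* Let $C\in\mathcal C$. By Proposition 3, $M^C_{QP}$ vanishes unless the supports are linked, so we may assume $\beta>0$. We separate the variables $h_Q$ and $x_P$ by a Fourier representation, a standard device for Schur multipliers [20]:

$$
e^{-|u|}=\int_{\mathbb R}e^{iuy}\,p(y)\,dy,\qquad p(y)=\frac1{\pi(1+y^2)}.
$$

Define

$$
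\alpha_Q(y)=\operatorname{sgn}(h_Q)\,|h_Q|^{iy},\qquad \zeta_P(y)=\operatorname{sgn}(x_P)\,|x_P/\beta|^{iy},
$$

with value zero where the coefficient is zero. For a linked pair we have $|h_Qx_P|\le\beta$. Taking $u=\ln(|h_Qx_P|/\beta)\le0$ gives

$$
h_Qx_P=\beta\int\alpha_Q(y)\,\zeta_P(y)\,p(y)\,dy,
$$

and this identity is trivial when $h_Qx_P=0$. Multiply by $M^C_{QP}$ and sum. Unlinked pairs contribute zero to both sides, so

$$
\operatorname{Tr}[H\,C(\Delta)]=\beta\int\alpha(y)^{\mathsf T}M^C\zeta(y)\,p(y)\,dy .
$$

Now $\|\alpha(y)\|_2=\sqrt{s_H}$, $\|\zeta(y)\|_2\le2^n$, and $\|M^C\|\le1$. Since $p$ is a probability density, the modulus is at most $2^n\sqrt{s_H}\,\beta$.

*The first inequality.* Absorb the last layer of noise into the observable by setting $H'=\big(\bigotimes_vN_{(v,d)}\big)^\dagger(H)$, with Pauli coefficients $h'_Q$. These channels are unital, so they preserve supports. On the coefficients with support $B$, the map $h\mapsto h'$ is $\bigotimes_{v\in B}T_{(v,d)}^{\mathsf T}$. Hence some string $Q'$ with support $B$ satisfies

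$$
|h'_{Q'}|\ge|h_{Q^*}|\prod_{v\in B}\lambda_{(v,d)}. \tag{B2}
$$

This is trivial if one of the matrices is singular. Otherwise, it follows by applying the multiplicativity of the $\ell_\infty\to\ell_\infty$ norm under tensor products to the inverses.

Let $W$ attain $\theta(A,B)$. We give each wire $e$ a label $a_e$ before its noise and a label $b_e$ after it:

- If $e\notin W$, then $a_e=b_e=I$.
- If $e\in W$ and $0<t<d$, choose nonidentity labels with $|(T_e)_{b_ea_e}|=\lambda_e$.
- At time 0 the labels $b_e$ spell $P^*$, and at time $d$ the labels $a_e$ spell $Q'$.

For a block $g$ of layer $t$, let $P_g=\bigotimes_{v\in g}b_{(v,t-1)}$ and $Q_g=\bigotimes_{v\in g}a_{(v,t)}$. Since $W$ is a pattern, both or neither of these equal the identity. So some Clifford unitary $U_g$ satisfies $U_gP_gU_g^\dagger=Q_g$.

Let $V$ be a uniformly random Pauli string on $g$. Put $\chi(V)=1$ if $V$ commutes with $P_g$, and $\chi(V)=-1$ otherwise. For every operator $K$,

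$$
\mathbb E_V\,\chi(V)\,U_gVKVU_g^\dagger=2^{-|g|}\operatorname{Tr}[P_gK]\,Q_g . \tag{B3}
$$

Choose the gates $U_gV$ independently at all blocks, and weight the resulting noisy circuit by the product of the signs $\chi$. By (B3), only the labelled Pauli path survives the average. The signed average of $\operatorname{Tr}[H\,C(\Delta)]$ is therefore

$$
x_{P^*}\,h'_{Q'}\prod_{e\in W,\ 0<t<d}(T_e)_{b_ea_e},
$$

since each wire outside $W$ contributes $M^{N_e}_{II}=1$. By (B2), this has modulus at least $\theta(A,B)\beta$. Every circuit in the average belongs to $\mathcal C_{\mathcal N}$, so one of them has a value at least this large in modulus. ∎

## Appendix C: Proof of Proposition 6

Fix nonempty linked sets $A,B$. We merge threads quickly while keeping their endpoints in $B$.

*The merging step.* Consider $k\ge2$ segments that start on distinct wires at time $t$ and end in $B$ at time $d$. Let $\ell=\lceil4n/k\rceil$, and suppose $t'=t+r\ell\le d$. We claim that the segments can be rerouted, keeping their starting wires and still ending in $B$, so that they occupy at most $3k/4$ wires at time $t'$.

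Let $a_i$ and $b_i$ be the wires of segment $i$ at times $t$ and $t'$. Call distinct indices $i,j$ *adjacent* if some segment runs from $a_i$ to $b_j$, or from $a_j$ to $b_i$. For $t<s\le t'$, let $K^i_s$ be the union of the blocks of layer $s$ crossed by some segment from $a_i$ to $b_i$. Put $V_i=\bigcup_sK^i_s$.

Suppose that $v\in K^i_s\cap K^j_{s'}$ with $s\le s'$. We can travel from $a_i$ to the block of $v$ in layer $s$, stay on qubit $v$ until its block in layer $s'$, and continue to $b_j$. This has two consequences:

1. If $i\neq j$ are not adjacent, then $V_i\cap V_j=\emptyset$.
2. For each $i$ and $v$, the set $\{s:v\in K_s^i\}$ is an interval. (Take $j=i$.)

Let $\mathcal I$ be a set of at least two pairwise nonadjacent indices, and let $i\in\mathcal I$. By the first fact, each $K^i_s$ is a nonempty proper subset of $[n]$. It is also a union of blocks of layer $s$. By $r$-connectedness, it cannot be constant over $r$ consecutive layers. So it changes at least $\ell$ times.

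By the second fact, each qubit of $V_i$ takes part in at most two changes. Hence $|V_i|\ge\ell/2$, and disjointness gives $|\mathcal I|\le2n/\ell\le k/2$. The bound $|\mathcal I|\le k/2$ also holds when $|\mathcal I|\le1$.

The indices left uncovered by a maximal matching of adjacent pairs are pairwise nonadjacent. Such a matching therefore has at least $k/4$ pairs. In each pair, reroute one segment to meet the other at time $t'$ and follow it afterwards. This proves the claim.

*Iteration.* Start with one thread from each element of $A$ into $B$. Apply the merging step in successive stages. After each stage, let threads on the same wire continue identically. Stop when one wire remains. If a stage would run past time $d$, count it as the last stage and leave the threads unchanged.

Let $J$ be the number of stages. Stage $j$, counted from 0, starts with $k_j$ wires, where $2\le k_j\le(3/4)^jn$. Hence $(4/3)^J\le n$. If $J\ge2$, stage $J-2$ was completed, so

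$$
d\ge4n/k_{J-2}\ge4(4/3)^{J-2}\ge(4/3)^J .
$$

The bound $d\ge(4/3)^J$ is clear for $J\le1$. With $L=\ln\min(n,d)$, we obtain $J\le L/\ln(4/3)$.

Let $W^+$ be the resulting pattern, so that $W_0^+=A$ and $W_d^+\subseteq B$. Stage $j$ lasts at most $5rn/k_j$ layers and uses at most $k_j$ wires at each time. Counting both ends, it contains at most $6rn$ wires. Therefore

$$
\sum_{t=0}^d\big(|W^+_t|-1\big)\le6rnJ\le21rnL .
$$

Since $k_{j+1}\le\frac34k_j$ and $k_{J-1}\ge2$, all the stages together need at most $\sum_j5rn/k_j\le10rn$ layers. So $|W_t^+|=1$ whenever $10rn\le t\le d$.

Reversing time gives a pattern $W^-$ with $W^-_d=B$ and $W_0^-\subseteq A$. It obeys the same sum bound and has $|W_t^-|=1$ whenever $0\le t\le d-10rn$.

*Joining the patterns.* If $d\le21rn$, then $W^+\cup W^-$ is a pattern from $A$ to $B$. Since $L\ge\ln2$, its weight is at most

$$
2d+42rnL\le d+21rn+42rnL\le d+75rnL .
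$$

If $d>21rn$, keep $W^+$ up to time $10rn$ and $W^-$ from time $d-10rn$. Each has a single wire at its cut. As in dynamic networks [21], the set of qubits reachable from a wire never shrinks, and it grows in every $r$ layers until it equals $[n]$. More than $rn$ layers separate the two cuts, so a segment joins the two wires. The result is a pattern from $A$ to $B$ of weight at most $d+42rnL$. ∎

## Appendix D: Proof of Proposition 9

Consider a channel that discards its input and prepares a product of Pauli eigenstates. Each row of its matrix has at most one nonzero entry, of modulus at most 1. Thus the last layer of $\mathcal C_\mu$ can prepare any such product state.

Write $H=\sum_Qh_QQ$, and choose $Q$ with the largest coefficient $h=|h_Q|$. The string $Q$ is a signed sum of $2^n$ product eigenstates, and $|\operatorname{Tr}[HD_\epsilon^{\otimes n}(Q)]|\ge2^n\lambda^nh$. So one of these states, $\omega$, satisfies $|\operatorname{Tr}[HD_\epsilon^{\otimes n}(\omega)]|\ge\lambda^nh$. Preparing it gives

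$$
R_S(\mathcal C_{\mu,\epsilon})\ge\frac{\lambda^nh}m\,\mathbb E\Big|\sum_i\sigma_i\Big|\ge\frac{\lambda^nh}{\sqrt{3m}}.
$$

Here we used $\mathbb E|G|\ge(\mathbb EG^2)^{3/2}/(\mathbb EG^4)^{1/2}$ for $G=\sum_i\sigma_i$.

For the noiseless class we use the usual dimension bound (compare [2, 3]). In unnormalized Schatten norms, $\|H\|_\infty\le\|H\|_2\le2^{3n/2}h$ and $\mathbb E\|\Delta_\sigma\|_2^2\le1/m$. Hence

$$
R_S(\mathcal C_\mu)\le\|H\|_\infty\,\mathbb E\|\Delta_\sigma\|_1\le2^{3n/2}h\cdot\frac{2^{n/2}}{\sqrt m}=\frac{4^nh}{\sqrt m}.
$$

This proves the lower bound.

For $m=1$, $\rho_1=|0^n\rangle\langle0^n|$, and $H=Z^{\otimes n}$, the noiseless complexity is 1. The last layer of noise bounds the noisy complexity by $\lambda^n$.

Finally, let all $\mu_g=1$. Every channel has $M_{IP}=0$ for $P\ne I$, so the submatrices on nonidentity strings multiply under composition. For each noisy layer, this submatrix has absolute row sums at most $\lambda$. Thus $|M_{PP}|\le\lambda^d$ for $P\ne I$ throughout $\operatorname{Conv}(\mathcal C_{\mu,\epsilon})$. The identity circuit has $M_{PP}=1$, so writing it as $(1+\gamma)C_1-\gamma C_2$ forces $1\le(1+2\gamma)\lambda^d$. ∎
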